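# Topological inference in Fréchet regression with toroidal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function from a torus to a compact manifold has a homotopy class, which records how the response winds as the predictors run through their cycles. We study how many observations are needed to learn it. Estimating an $L$-Lipschitz regression function on $\mathbb T^d$ requires $n\gg L^d$ observations. We show that its $k$-dimensional winding numbers can be estimated from far fewer. The minimax error is of order $L^k\min\{1,(L^{kd}/n^{k+1})^{1/2}\}$, and for $d>2k$ exact recovery takes of order $L^{k(d+2)/(k+1)}$ observations. We also prove a dichotomy for every simply connected response manifold. An element of a homotopy group can be recovered from polynomially fewer than $L^d$ observations for all large $d$ if it has infinite order, and for no $d$ if it has finite order. For spherical responses and large $d$, we obtain the exponent for every element.

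## 1. Introduction

Angles, directions, shapes and rotations lie in spaces that are curved and that close up on themselves. Curvature is a local property, and regression methods that account for it are well developed. Closing up is a global property, and it gives a regression function features with no Euclidean counterpart.

We consider a predictor on the torus $\mathbb T^d$, such as several wind directions or dihedral angles, and a response in a compact manifold $\mathbb M$. As the predictors run through their cycles, the response may wind around $\mathbb M$. The homotopy class of the regression function records this winding. For toroidal responses it is an integer matrix, which plays the role of the slope matrix in linear regression. For maps from $\mathbb T^2$ to the sphere $\mathbb S^2$ it is the degree. The class is always trivial when the predictor lies in a cube or the response lies in a vector space.

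Building on Petersen and Müller (2019), Im and Jeon (2026a) developed local Fréchet regression on $\mathbb T^d$ and obtained the Euclidean rate of convergence. Related work treats Riemannian and polyspherical predictors (Im and Jeon (2026b); Im (2026)) and nonasymptotic bounds (Schötz (2022); Im and Kurisu (2026)). This theory is local and does not address the homotopy class.

The closest result is that of Ferry et al. (2014), who extended Niyogi et al. (2008) to recover the topology of a Lipschitz map from noisy random samples. Their sample must fill the domain at a scale of order $1/L$, where $L$ is the Lipschitz constant. This takes of order $L^d\log L$ observations. The phase unwrapping guarantees of Fanuel and Tyagi (2020) have a similar spacing requirement. For the homology of an unknown manifold, filling is known to be necessary (Balakrishnan et al. (2013)).

We show that filling is often unnecessary for a regression function, and that the algebraic type of a feature decides when it is needed. For instance, the integer matrix of a torus-valued regression function can be recovered exactly from order $L^{d/2+1}$ observations when $d\ge3$, and no fewer suffice. At this sample size the function itself cannot be estimated. In contrast, deciding whether a rotation-valued response makes an odd or an even number of turns needs $L^{d+o(1)}$ observations. To our knowledge, these are the first minimax results for such features below the sample size needed for reconstruction.

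Several ingredients are borrowed. Our estimator combines the lattice formula for the degree (Berg and Lüscher (1981)) with the weights of Horvitz and Thompson (1952). The value of close pairs in a sparse random design goes back to Shapiro and Silverman (1960). Lower bounds that match the laws of small clusters appear in Klusowski and Wu (2018) and Shen et al. (2020), and staggered grids appear in Ostrand (1965). Integral formulas for homotopy invariants come from Sullivan (1977); see also Hardt and Rivière (2008). The main new step is the construction of random regression functions that have different homotopy classes but look alike on small clusters.

Section 2 defines the targets and the estimator, and Section 3 states the results. The Supplementary Material contains the proofs.

## 2. Problem setting and estimators

### 2.1 Problem setting

We identify $\mathbb T^d$ with $\mathbb R^d/\mathbb Z^d$. Let $\mathbb M$ be a compact connected Riemannian manifold of positive dimension, without boundary, with geodesic distance $d_{\mathbb M}$. We observe $n$ independent copies of $(X,Y)\in\mathbb T^d\times\mathbb M$, where $X$ has density $f$. The Fréchet regression function is
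$$m_\oplus(x):=\operatorname*{argmin}_{y\in\mathbb M}\mathbb E\,[d_{\mathbb M}^2(Y,y)\mid X=x].$$

Fix $1\le k\le d$. A *slice* is a subtorus $\mathbb T^k\times\{w\}$; any other set of $k$ coordinates can be treated in the same way. For a smooth closed $k$-form $\alpha$ on $\mathbb M$ and a Lipschitz $m_\oplus$, define the *winding number*
$$\theta_\alpha:=\int_{\mathbb T^d}\alpha\big(\partial_1m_\oplus(x),\dots,\partial_km_\oplus(x)\big)\,\mathrm dx .$$
This is an average slope for $k=1$ and an average Jacobian in general. By Stokes' theorem, it equals the integral of $\alpha$ over the image of any slice and depends only on the homotopy class of $m_\oplus$. It satisfies $|\theta_\alpha|\le\|\alpha\|_\infty L^k$.

Winding numbers do not detect every class. Let $\Pi:\mathbb T^d\to\mathbb S^k$ be a smooth map that depends on the first $k$ coordinates, collapses the boundary of $[0,1]^k$ to a point, and has degree one on slices. For an element $\beta$ of the homotopy group $\pi_k(\mathbb M)$, represented by $F:\mathbb S^k\to\mathbb M$, let $\langle\beta\rangle$ be the homotopy class of $F\circ\Pi$. We write $\pi_k(\mathbb M)$ additively, also for $k=1$. If $\beta\neq0$, then $\langle\beta\rangle$ is nontrivial, because the top cell of a torus splits off after one suspension (Hatcher (2002), Proposition 4I.1).

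**Example 2.1.** For $\mathbb M=\mathbb T^q$, every continuous regression function has the form $\mathbf Ax+u(x)$ modulo one, with an integer matrix $\mathbf A$ and a periodic $\mathbb R^q$-valued function $u$. The entries of $\mathbf A$ are winding numbers with $k=1$, and they determine the class.

**Example 2.2.** For $\mathbb M=\mathbb S^k$ and the normalized volume form, $\theta_\alpha$ is the degree on a slice. The simulation study of Im and Jeon (2026a) uses the normalization of $(\cos\psi,\sin\phi,\sin\psi\cos\phi)$. Its degree is $\pm2$, since the north pole has two preimages with Jacobians of the same sign. Planar shape spaces, which are complex projective spaces, have analogous winding numbers with $k=2$.

**Example 2.3.** For the rotation group, $\pi_3(\mathrm{SO}(3))=\mathbb Z$ is detected by the volume form. The group $\pi_1(\mathrm{SO}(3))=\mathbb Z/2\mathbb Z$ records the parity of the number of turns, and no form detects it.

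### 2.2 Estimator of the winding number

By Karcher (1977) and Afsari (2011), there is a radius $r_{\mathbb M}>0$, below the injectivity radius, such that every closed ball $B$ of that radius has the following properties. It is convex. The function $d_{\mathbb M}^2$ is smooth on $B\times B$, with positive definite Hessian in each argument. Every distribution on $B$ has a unique Fréchet mean, which lies in $B$. For unit spheres we take $r_{\mathbb M}<\pi/4$.

For $y_0,\dots,y_k$ in such a ball, the weighted Fréchet means
$$(t_0,\dots,t_k)\mapsto\operatorname*{argmin}_{y\in\mathbb M}\sum_it_i\,d_{\mathbb M}^2(y_i,y),\qquad t_i\ge0,\quad\sum_it_i=1,$$
form a smooth simplex in $\mathbb M$. Let $c_\alpha(y_0,\dots,y_k)$ be the integral of $\alpha$ over this simplex, and set $c_\alpha=0$ if no such ball exists. The implicit function theorem and compactness show that $c_\alpha$ is bounded.

For an integer $N\ge3$, divide $\mathbb T^d$ into cells $A_z:=(z+[0,1)^d)/N$, where $z\in(\mathbb Z/N\mathbb Z)^d$. Let $\Sigma$ be the set of paths $\sigma=(z_0,\dots,z_k)$ that take one positive unit step in each of the first $k$ coordinates. Let $\operatorname{sgn}(\sigma)$ be the sign of the order in which the steps are taken.

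To make the cells independent, draw $\nu\sim\mathrm{Poisson}(n/2)$ and use the first $\nu$ observations. Let $\xi_z$ indicate that $A_z$ is occupied, and let $(X_z,Y_z)$ be its first observation. Put $p_z:=1-\exp(-\tfrac n2\int_{A_z}f)$ and
$$\tilde\theta_\alpha:=N^{k-d}\sum_{\sigma\in\Sigma}\operatorname{sgn}(\sigma)\,c_\alpha(Y_{z_0},\dots,Y_{z_k})\prod_{i=0}^k\frac{\xi_{z_i}}{p_{z_i}}.\tag{2.1}$$
Our estimator $\hat\theta_\alpha$ is $\tilde\theta_\alpha$ truncated at $\pm\|\alpha\|_\infty L^k$, or zero if $\nu>n$. Only $O(n)$ terms of (2.1) are nonzero.

## 3. Asymptotic theory

### 3.1 Rate of convergence

We impose three conditions.

**Condition D.** The density $f$ is known and is bounded away from zero and infinity.

**Condition M1.** The function $m_\oplus$ is $L$-Lipschitz, where $L\ge1$.

**Condition M2.** For a fixed $\rho\in(0,r_{\mathbb M})$, we have $d_{\mathbb M}(Y,m_\oplus(X))\le\rho$ almost surely.

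Condition M2 is of the type commonly used to make Fréchet means unique. The noise may otherwise be unknown, asymmetric and discontinuous in $x$.

Let $\mathcal P_L$ be the set of distributions satisfying these conditions. We take $N=\lceil C_0L\rceil$, where $C_0=3+2\sqrt d/(r_{\mathbb M}-\rho)$. Constants $c,C>0$, including those in $\asymp$, do not depend on $n$, $L$ or the member of $\mathcal P_L$. Define
$$\Delta_{n,L}:=L^k\min\Big\{1,\Big(\frac{L^{kd}}{n^{k+1}}\Big)^{1/2}\Big\}.$$

**Theorem 3.1.**

(i) *If $n\le L^d$, then $\sup_{\mathcal P_L}\mathbb E(\hat\theta_\alpha-\theta_\alpha)^2\le C\Delta_{n,L}^2$.*

(ii) *Suppose that $\int_{\mathbb S^k}F^*\alpha\ne0$ for some smooth $F:\mathbb S^k\to\mathbb M$. For each $\varepsilon>0$ there are $c,C>0$ such that, whenever $n\le L^{d-\varepsilon}$ and $\Delta_{n,L}\ge C$,*
$$\inf_{\hat\theta}\sup_{\mathcal P_L}\mathbb E(\hat\theta-\theta_\alpha)^2\ge c\,\Delta_{n,L}^2 .$$

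(iii) *If $n\le L^d$, then $\inf_{\hat m}\sup_{\mathcal P_L}\mathbb E\int d_{\mathbb M}^2(\hat m(x),m_\oplus(x))\,\mathrm dx\ge c$.*

The assumption in (ii) holds for every closed 1-form that is not exact. By the rational Hurewicz theorem, it also holds for every nonzero real cohomology class of lowest positive degree on a simply connected manifold. It holds for all the forms in Examples 2.1–2.3.

Thus $\theta_\alpha/L^k$ can be estimated consistently if and only if $n\gg L^{kd/(k+1)}$. For maps from $\mathbb T^2$ to $\mathbb S^2$ this threshold is $L^{4/3}$, while regression needs $n\gg L^2$.

**Remark 3.1.** Suppose that $f$ is unknown and is replaced by a density $\tilde f$ that is computed from an independent sample and obeys the same bounds. The additional bias is at most $CL^k\|\tilde f-f\|_1$. The threshold for consistency is therefore unchanged for a smooth unknown design density.

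The exponents also survive the unbounded noise used in the simulations of Im and Jeon (2026a).

**Theorem 3.2.** *Let $\mathbb M=\mathbb S^k$ and let $\theta_\alpha$ be the degree. Replace Condition M2 by the assumption that $Y$ given $X=x$ is von Mises–Fisher with mean direction $m_\oplus(x)$ and a known concentration $\kappa>0$. Then Theorem 3.1(ii) remains true. For each $\varepsilon>0$ and $n\le L^d$, some estimator has mean squared error at most $CL^\varepsilon\Delta_{n,L}^2$.*

### 3.2 Exact recovery

Let $\beta\in\pi_k(\mathbb M)$ be nonzero. Consider the members of $\mathcal P_L$ whose regression function has class $\langle j\beta\rangle$ for some $j\in\mathbb Z$. Let $n^*(\beta)$ be the least $n$ for which some rule returns the correct class with probability at least $3/4$ under each of them. The following statements are for fixed $d$ and $L\to\infty$.

**Theorem 3.3.**

(i) *If $\beta$ is nonzero in the real homology group $H_k(\mathbb M;\mathbb R)$, then*
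$$n^*(\beta)\asymp L^{\,d-\frac{d-2k}{k+1}}\quad\text{for }d>2k,\qquad n^*(\beta)=L^{d+o(1)}\quad\text{for }k\le d\le2k .$$

(ii) *If $\beta$ has finite order, then $n^*(\beta)=L^{d+o(1)}$ for every $d\ge k$, even without noise.*

(iii) *If $\mathbb M$ is simply connected and $\beta$ has infinite order, there are positive integers $d_0$ and $s_1$, not depending on $d$, such that $n^*(\beta)\le CL^{d-(d-d_0)/s_1}$ for every $d>d_0$.*

Parts (ii) and (iii) give the dichotomy. On a simply connected manifold, a polynomial saving over reconstruction is possible in some dimension if and only if $\beta$ has infinite order.

By Serre (1951), $\pi_k(\mathbb S^q)$ is finite unless $k=q$, or $q$ is even and $k=2q-1$. In the latter case the group has rank one, and its elements of infinite order are those with nonzero Hopf invariant. The next theorem treats them and completes the picture for spheres when $d\ge 2k+4$.

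**Theorem 3.4.** *Let $q$ be even, let $k=2q-1$, and let $\beta\in\pi_k(\mathbb S^q)$ have infinite order. For $d\ge2k+4$,*
$$n^*(\beta)\asymp L^{\,d-\frac{d-2k}{k+3}} .$$

The denominators $k+1$ and $k+3$ are the sizes of the smallest informative clusters of design points. For an element of finite order, clusters of any fixed size can be made uninformative. Table 1 lists some cases.

*Table 1. Sample size needed for exact recovery.*

| Response | Feature | Range | Order of sample size |
|---|---|---|---|
| $\mathbb T^q$ | integer matrix | $d\ge3$ | $L^{(d+2)/2}$ |
| $\mathbb S^2$, planar shapes | winding numbers, $k=2$ | $d\ge5$ | $L^{(2d+4)/3}$ |
| $\mathrm{SO}(3)$ | winding numbers, $k=3$ | $d\ge7$ | $L^{(3d+6)/4}$ |
| $\mathbb S^2$ | Hopf invariant | $d\ge10$ | $L^{(5d+6)/6}$ |
| $\mathrm{SO}(3)$ | parity of turns | $d\ge1$ | $L^{d+o(1)}$ |

We do not determine the best exponent in Theorem 3.3(iii) for general manifolds, the factors $L^{o(1)}$, or the rates under unknown unbounded noise.

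---

# Supplementary Material

Part A proves the upper bounds, and Part B proves the lower bounds.

## A. Proofs of the upper bounds

We extend the sample to an infinite sequence, so that (2.1) is defined for every $\nu$. This matters only on the event $\{\nu>n\}$, whose probability is at most $e^{-n/6}$. For an empty cell, let $(X_z,Y_z)$ be an unobserved independent draw from the law of $(X,Y)$ given $X\in A_z$. Then all the indicators $\xi_z$ and pairs $(X_z,Y_z)$ are independent.

If $n\le N^d$, then $p_z\ge\lambda:=cn/N^d$. For a set $S$ of vertices, the weight $W_S:=\prod_{z\in S}\xi_z/p_z$ satisfies
$$\mathbb EW_S=1,\qquad\mathbb EW_S^2\le\lambda^{-|S|}.\tag{A.1}$$

We triangulate $\mathbb T^d$ by the simplices spanned by increasing lattice paths within a grid cube, with vertices $z/N$ in path order. The signed simplices in $\Sigma$ triangulate the $N^{d-k}$ disjoint slices through the grid points.

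### A.1 Lemmas for the upper bounds

**Lemma A.1.** *Let $(w_z)$ be a continuous partition of unity with $w_z$ supported in $\{\|x-z/N\|_\infty\le1/N\}$. Let $\tilde m(x)$ be the Fréchet mean of the $Y_z$ with weights $w_z(x)$. Under Conditions M1 and M2, $\tilde m$ is almost surely continuous and homotopic to $m_\oplus$.*

*Proof.* If $w_z(x)>0$, then $d_{\mathbb M}(Y_z,m_\oplus(x))\le\rho+2\sqrt dL/N\le r_{\mathbb M}$. Hence $\tilde m(x)$ is unique, depends smoothly on the weights, and lies within $r_{\mathbb M}$ of $m_\oplus(x)$. The shortest geodesics between the two maps give a homotopy. ∎

**Lemma A.2.** *Let $\mathbb M$ be simply connected and let $\beta\in\pi_k(\mathbb M)$ have infinite order. There are finitely many smooth forms $\mu_i$ on $\mathbb M$ and a functional $T$ such that $T((u^*\mu_i)_i)=j$ for every smooth $u:\mathbb T^k\to\mathbb M$ of class $\langle j\beta\rangle$. The functional $T$ is a finite sum of multilinear functionals of bounded measurable forms, each bounded in the supremum norm.*

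*Proof.* We use the minimal model of $\mathbb M$ (Sullivan (1977); Félix et al. (2001), Sections 11–12 and Theorem 15.11). It is a free graded commutative differential algebra $\Lambda V$ with a morphism $\mu$ into the smooth forms on $\mathbb M$. It has finitely many generators in each degree, and the differential of each generator is a sum of products of at least two generators of lower degree.

A homotopy between morphisms $\Lambda V\to\mathcal A$ is a morphism into $\mathcal A[t,\mathrm dt]$ that restricts to them at $t=0$ and $t=1$. This is an equivalence relation with the following properties.

1. Homotopic maps $u$ give homotopic morphisms $u^*\mu$.
2. If $\mathcal A\subset\mathcal A'$ induces an isomorphism in cohomology, then morphisms into $\mathcal A$ that are homotopic in $\mathcal A'$ are homotopic in $\mathcal A$.
3. The span $V^k$ of the generators of degree $k$ is isomorphic to $\operatorname{Hom}(\pi_k(\mathbb M),\mathbb R)$. If $F$ represents $\beta$, then $F^*\mu$ is homotopic to the morphism that sends $v\in V^k$ to $v(\beta)\omega$ and all other generators to zero. Here $\omega$ is the normalized volume form of $\mathbb S^k$.

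Let $\mathcal H$ be the algebra of forms on $\mathbb T^k$ with constant coefficients. Every closed form $w$ has the Hodge decomposition $w=\bar w+\mathrm dGw$, where $\bar w\in\mathcal H$ is its average and $G$ is convolution with an integrable kernel.

We construct a homotopy $\Phi$ from $\Phi_0=u^*\mu$ to a morphism $\Phi_1$ into $\mathcal H$, by induction on the degree of the generator $v$. Write $I_t(a+\mathrm dt\wedge b):=\int_0^tb$, and put
$$w:=\Phi_0(v)+I_1\Phi(\mathrm dv).$$
The form $\Phi_0(v)+I_t\Phi(\mathrm dv)$ has differential $\Phi(\mathrm dv)$. Thus $\mathrm dw=\Phi_1(\mathrm dv)$ is both exact and constant, so it vanishes. Define
$$\Phi(v):=\Phi_0(v)+I_t\Phi(\mathrm dv)-\mathrm dt\wedge Gw-t(w-\bar w).$$
The last two terms equal $-\mathrm d(tGw)$. Hence $\mathrm d\Phi(v)=\Phi(\mathrm dv)$ and $\Phi_1(v)=\bar w$, which completes the induction.

Choose $v_*\in V^k$ with $v_*(\beta)=1$ and set $T:=\int\Phi_1(v_*)$. The recursion uses only wedge products, averaging, $G$ and integration in $t$. It involves only the forms $u^*\mu(v)$ with $v$ of degree at most $k$. So $T$ has the required form.

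Now let $u$ have class $\langle j\beta\rangle$. By properties 1 and 3, $\Phi_0$ is homotopic to the morphism that sends $v\in V^k$ to $jv(\beta)\Pi^*\omega$ and the other generators to zero. Write $\Pi^*\omega=\mathrm{vol}+\mathrm d\zeta$, where $\mathrm{vol}\in\mathcal H$ is the volume form. The form $\mathrm{vol}+\mathrm d(t\zeta)$ has square zero because $2k>k+1$, so a further homotopy replaces $\Pi^*\omega$ by $\mathrm{vol}$. Call the resulting morphism $\Psi_0$.

By property 2 there is a homotopy $\Psi(v)=a_t(v)+\mathrm dt\wedge b_t(v)$ in $\mathcal H$ from $\Psi_0$ to $\Phi_1$. Since $\mathcal H$ has zero differential, $\mathrm dt\wedge\partial_ta_t(v)=\Psi(\mathrm dv)$. If $a_t$ vanishes on the generators of lower degree, the right side is zero because $\mathrm dt\wedge\mathrm dt=0$. By induction, $a_t$ vanishes in degrees below $k$ and is constant in degree $k$. Therefore $T=\int\Psi_0(v_*)=j$. ∎

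**Lemma A.3.** *Let $d\ge3$, and let $\delta$ be the coboundary operator of the triangulation. There is a linear map $\mathbf G$ on cochains with $\delta\mathbf Gc=c$ for every coboundary $c$. Its operator norm is at most $CN$, and its squared Frobenius norm is at most $CN^d$.*

*Proof.* Let $T_\ell$ be the unit translation in coordinate $\ell$. The chain complex of the triangulated $\mathbb R^d$ is a finitely generated free resolution of $\mathbb R$ over $\mathbb R[\mathbb Z^d]$, and $1-T_\ell$ induces zero on $\mathbb R$. Hence $1-T_\ell=\delta E_\ell+E_\ell\delta$ on cochains, for a translation invariant operator $E_\ell$ of finite range. This identity descends to the torus.

Let $\Gamma$ be the pseudoinverse of $\sum_\ell(1-T_\ell)(1-T_\ell^{-1})$, and let $\bar c$ be the average of the translates of $c$. For a cocycle $c$,
$$c-\bar c=\delta\sum_\ell E_\ell(1-T_\ell^{-1})\Gamma c .$$
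If $c$ is a coboundary, then $\bar c$ is the coboundary of an invariant cochain. The invariant cochains form a finite-dimensional complex that does not depend on $N$. So an operator of bounded rank and norm gives a primitive of $\bar c$, and we let $\mathbf G$ be the sum of the two operators.

At a nonzero frequency $j\in\mathbb Z^d\cap(-N/2,N/2]^d$, the Fourier multiplier of $(1-T_\ell^{-1})\Gamma$ is $O(N/\|j\|)$. Both norm bounds follow, since $\sum_jN^2/\|j\|^2\le CN^d$. ∎

### A.2 Proofs of Theorem 3.1(i) and Remark 3.1

Apply Lemma A.1 with the barycentric coordinates of the triangulation. Integrating $\tilde m^*\alpha$ over the grid slices gives the exact identity
$$\theta_\alpha=N^{k-d}\sum_{\sigma\in\Sigma}\operatorname{sgn}(\sigma)\,c_\alpha(Y_{z_0},\dots,Y_{z_k}).\tag{A.2}$$
By (A.1), $\tilde\theta_\alpha$ is unbiased. Terms of (2.1) with disjoint vertex sets are independent, and each of the $k!N^d$ simplices meets a bounded number of others. Hence
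$$\operatorname{Var}(\tilde\theta_\alpha)\le CN^{2k-d}\lambda^{-(k+1)}\le CN^{2k+kd}/n^{k+1}.\tag{A.3}$$
Truncation does not increase the error and bounds it by $CL^k$. The event $\{\nu>n\}$ contributes at most $CL^{2k}e^{-n/6}\le CL^{2k}/n\le C\Delta_{n,L}^2$. This proves (i).

If $\tilde p_z$ is computed from $\tilde f$, then $p_z/\tilde p_z$ is bounded and $|p_z/\tilde p_z-1|\le CN^d\int_{A_z}|\tilde f-f|$. Summing over $\Sigma$ gives the bias in Remark 3.1, and (A.3) still holds. ∎

### A.3 Proof of the upper bound in Theorem 3.2

For nearby $y_0,\dots,y_k\in\mathbb S^k$, the radial projection of their affine simplex has normalized signed volume
$$c^\circ(y_0,\dots,y_k)=\frac{\det(y_0,\dots,y_k)}{\operatorname{vol}(\mathbb S^k)}\int\Big(1-\sum_{i<j}t_it_j\|y_i-y_j\|^2\Big)^{-(k+1)/2}\mathrm dt_1\cdots\mathrm dt_k,$$
where the integral is over the standard simplex. If $N/L$ exceeds a large constant, radial interpolation of the values $m_\oplus(X_z)$ is homotopic to $m_\oplus$. So (A.2) holds with $c^\circ$ and these noiseless values.

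For any integer $r$, truncating the binomial series gives a polynomial $Q$ with $|c^\circ-Q|\le C\max_{i,j}\|y_i-y_j\|^r$ for nearby points. By the Funk–Hecke formula, von Mises–Fisher averaging multiplies spherical harmonics of degree $j$ by the positive Bessel ratio $I_{j+(k-1)/2}(\kappa)/I_{(k-1)/2}(\kappa)$. Inverting it in each argument gives a polynomial $\tilde Q$ with
$$\mathbb E\big[\tilde Q(Y_{z_0},\dots,Y_{z_k})\mid X_{z_0},\dots,X_{z_k}\big]=Q\big(m_\oplus(X_{z_0}),\dots,m_\oplus(X_{z_k})\big).$$

Use $\tilde Q$ in place of $c_\alpha$ in (2.1), with $N=\lceil CL^{1+\gamma}\rceil$ and $\gamma=\varepsilon/(2k+kd)$. The variance obeys (A.3), and the bias is at most $CN^k(L/N)^r$. Since $\Delta_{n,L}\ge L^{k-d/2}$, the bias is at most $C\Delta_{n,L}$ for large $r$. Truncation finishes the proof as before. ∎

### A.4 Proofs of the upper bounds in Theorems 3.3 and 3.4

If $n\ge CL^d\log L$, every cell is occupied with probability tending to one. Then $\tilde m$ is observed, and Lemma A.1 gives the class. This proves all the upper bounds of the form $L^{d+o(1)}$. In the other cases we estimate $j$ with mean squared error below a small constant, round to the nearest integer and apply Chebyshev's inequality.

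*Theorem 3.3(i).* Choose $\alpha$ with integral one over $\beta$, so that $\theta_\alpha=j$, and use Theorem 3.1(i).

*Theorem 3.3(iii).* In Lemma A.1, take smooth product weights $w_z(x)=\prod_\ell w(Nx_\ell-z_\ell)$, with $w$ supported in $(-1,1)$. Fix a grid slice. On each of its $N^k$ cubes, $\tilde m^*\mu_i$ is bounded by $CN^k$ and depends only on the $2^k$ corner values $Y_z$.

Split each form into these pieces and expand $T$ from Lemma A.2. This gives
$$j=\sum_Sc_S,\qquad |S|\le s_1,\qquad\sum_S|c_S|\le CN^a .$$
Here $S$ ranges over sets of vertices of the slice, $c_S$ is a function of $(Y_z)_{z\in S}$, and the integers $a$ and $s_1$ do not depend on $d$.

The statistic $\sum_Sc_SW_S$ is observable. Given all the $Y_z$, it has mean $j$ and second moment at most $CN^{2a}\lambda^{-s_1}$, by (A.1) and Minkowski's inequality. The statistics of different slices are conditionally independent. Their average therefore has variance at most $CN^{2a+k-d}\lambda^{-s_1}$, and the claim follows with $d_0=2a+k$.

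*Theorem 3.4.* Take $q$-forms of integral one supported in two small antipodal caps of $\mathbb S^q$. Integrating their pullbacks by the barycentric $\tilde m$ gives bounded $q$-cochains $c_1$ and $c_2$. Both are coboundaries, because $m_\oplus$ factors through $\mathbb S^k$ up to homotopy.

No simplex of diameter at most $2r_{\mathbb M}$ meets both caps, so the cup product of the two cocycles on $\mathbb S^q$ vanishes on such simplices. Thus $\mathbf Gc_1\smile c_2$ represents the functional cup product of Steenrod (1949). Its indeterminacy vanishes, since $c_2$ is a coboundary and $H^k(\mathbb S^q)=0$. This class is natural and homotopy invariant, and on $\mathbb S^k$ it gives the Hopf invariant up to a fixed sign. Its value on each slice is therefore a known nonzero constant times $j$. Summing over slices and rescaling gives
$$j=N^{k-d}\sum_{\sigma,\sigma'}\mathbf R(\sigma,\sigma')\,c_1(\sigma)\,c_2(\sigma'),$$
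where $\sigma,\sigma'$ range over $q$-simplices. The cup product has finite range, so the matrix $\mathbf R$ satisfies the norm bounds of Lemma A.3.

Insert the weights $W_{\sigma\cup\sigma'}$ to obtain an unbiased estimator. Condition on the $Y_z$ and expand it in the orthogonal products $\prod_{z\in S}(\xi_z/p_z-1)$. Its variance is at most $N^{2k-2d}\sum_{S\ne\emptyset}\lambda^{-|S|}v_S^2$, where $v_S$ is the sum of $\mathbf R(\sigma,\sigma')c_1(\sigma)c_2(\sigma')$ over the pairs with $\sigma\cup\sigma'\supset S$. We have
$$|v_S|\le C\sum_{\sigma\supset S}\big(|\mathbf Rc_2(\sigma)|+|\mathbf R^\top c_1(\sigma)|\big)+C\sum\nolimits'|\mathbf R(\sigma,\sigma')|,$$
where the primed sum is over the pairs that cover $S$ and both meet $S$.

Each sum has boundedly many terms, and each term occurs for boundedly many $S$. The first sum is empty unless $|S|\le q+1$, and the second is empty unless $|S|\le2q+2$. The two norm bounds thus bound the variance by
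$$CN^{2k-d}\big(N^2\lambda^{-(q+1)}+\lambda^{-(2q+2)}\big).$$
For $d\ge2k+4$, this is small once $\lambda^{2q+2}$ is a large multiple of $N^{2k-d}$. Since $2q+2=k+3$, the claim follows. ∎

## B. Proofs of the lower bounds

We put priors on the regression function $m$ and generate $Y=\exp_{m(X)}(\zeta)$. The tangent vector $\zeta$ has density proportional to the $2k$-th power of a smooth nonnegative radial function supported in $\{\|\zeta\|<\rho\}$. By symmetry, $m(x)$ is a critical point of the conditional Fréchet function, so $m_\oplus=m$ by convexity. Condition M2 holds.

Given $m(X)=w$, the density of $Y$ has the form $a(y,w)^{2k}$, where $a\ge0$ is smooth on $\mathbb M\times\mathbb M$. The von Mises–Fisher density has the same form. The arguments below therefore also prove the lower bound in Theorem 3.2.

Write $H^2(P,Q):=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. If the two sample laws have $H^2\le1/16$, their total variation distance is at most $1/4$. Then every test errs with probability at least $3/8$ under one of the priors.

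### B.1 Lemmas for the lower bounds

Fix integers $D,s\ge1$ and mesh sizes $h_1,\dots,h_D$ that are reciprocals of integers. Two points of $\mathbb T^D$ are *neighbors* if their $\ell$-th coordinates are within $h_\ell$ for every $\ell$. The *clusters* of a finite set are its connected components under this relation.

Put $J=Ds+1$. For $j=1,\dots,J$, partition $\mathbb T^D$ into boxes with corners in $\prod_\ell h_\ell(\mathbb Z+j/J)$, and let $B_j(x)$ be the box containing $x$. Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to zero near $\mathbb Z$ and to one at distance at least $1/(3J)$ from $\mathbb Z$. Put
$$\psi_j(x):=\prod_\ell\psi(x_\ell/h_\ell-j/J).$$
Each coordinate of a point gives a factor different from one for at most one $j$. Hence
$$\text{for any $s$ points, some $\psi_j$ equals one at all of them.}\tag{B.1}$$

Attach to each box $B$ an independent uniformly distributed rotation $U_B\in\mathrm{SO}(q+1)$, where $q\ge1$, and let $\Xi_B$ be its principal logarithm. Define the ordered product
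$$g^t(x):=\prod_{j=1}^J\exp\big(t\,\psi_j(x)\,\Xi_{B_j(x)}\big),\qquad t\in[0,1],\qquad g:=g^1 .$$

**Lemma B.1.**

(a) *The field $g^t(x)$ is smooth in $(t,x)$, and $g^0$ is the identity. Its derivatives are bounded by constants, times a factor $1/h_\ell$ for each differentiation in $x_\ell$.*

(b) *The restrictions of $(g^t)_t$ to distinct clusters are independent.*

(c) *For any $x_1,\dots,x_s$ and orthogonal matrices $A,A'$ with $\det(AA')=1$, the families $(Ag(x_i)A')_i$ and $(g(x_i))_i$ have the same law.*

*Proof.* Part (a) holds because $\|\Xi_B\|\le\pi$ and $\psi_j$ vanishes near the box boundaries. Part (b) holds because distinct clusters share no box.

For (c), the law of each $\Xi_B$ is invariant under orthogonal conjugation, and hence so is the law of $g$. It thus suffices to treat right multiplication by a rotation $A$. Choose $j$ by (B.1), and write $g_1,\dots,g_J$ for the factors of $g$. At each $x_i$,
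$$gA=g_1\cdots g_{j-1}\,\big(U_{B_j(x_i)}A\big)\,(A^{-1}g_{j+1}A)\cdots(A^{-1}g_JA).$$
Multiplying all rotations of the $j$-th partition by $A$, and conjugating those of the later partitions, preserves their joint law. ∎

From now on we assume $n\le L^{d-\varepsilon}$ and fix $s\ge\max\{(d+1)/\varepsilon,\,k+3\}$. Clusters in $\mathbb T^d$ use the common mesh $h=1/\lfloor c_0L\rfloor$, where $c_0$ is a small constant and $L$ is large.

**Lemma B.2.** *Consider two priors under which the restrictions of $m$ to distinct clusters are independent. Suppose that, on every cluster of at most $s$ points, the two laws of the responses have $H^2\le\eta$. Suppose also that they coincide on clusters of fewer than $s_0$ points. Then the two laws of the sample satisfy*
$$H^2\le C\eta\,n(n/L^d)^{s_0-1}+C/L .$$

*Proof.* Given the design, both laws are products over clusters, and $H^2$ is subadditive over products. A cluster with at least $j$ points contains a tree of neighbors on $j$ points. Since $f$ is bounded, the expected number of such clusters is at most $C_jn(nh^d)^{j-1}$. Use this with $j=s_0$ and $j=s+1$. A cluster with more than $s$ points contributes at most $2$, and $n(n/L^d)^s\le L^{d-\varepsilon s}\le1/L$. ∎

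We now define the main pair of priors. Let $g$ be the field above on $\mathbb T^d$, with values in $\mathrm{SO}(k+1)$. Let $F_x:\mathbb S^k\to\mathbb M$, $x\in\mathbb T^d$, be a random family of smooth maps that is independent of $g$. We require that its derivatives on $\mathbb S^k$ up to order $k$ are bounded by a constant, that it is $C/h$-Lipschitz in $x$, and that it is independent over clusters. A fixed map $F_x=F$ is allowed.

For a reflection $\tau$ of $\mathbb R^{k+1}$ and an integer $1\le K\le c/h$, put
$$m_+(x):=F_x\big(g(x)\,\Pi(Kx)\big),\qquad m_-(x):=F_x\big(g(x)\,\tau\,\Pi(Kx)\big).\tag{B.2}$$
Both maps are $L$-Lipschitz if $c_0$ is small enough.

**Lemma B.3.** *On a cluster of at most $s$ points, the response laws under $m_+$ and $m_-$ satisfy $H^2\le C(K/L)^{2k}$. They coincide if the cluster has at most $k$ points.*

*Proof.* Let $(x_i)$ be the cluster. For a configuration $u=(u_i)$ in $\mathbb S^k$, put
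$$\varphi_u(y):=\mathbb E\,Z_u(y)^{2k},\qquad Z_u(y):=\prod_ia\big(y_i,F_{x_i}(g(x_i)u_i)\big).$$
The two response densities are $\varphi_u$ and $\varphi_{\tau u}$, with $u_i=\Pi(Kx_i)$. By Lemma B.1(c), $\varphi_{Au}$ equals $\varphi_u$ for every rotation $A$, and equals $\varphi_{\tau u}$ for every other orthogonal matrix $A$. Any $k$ vectors in $\mathbb R^{k+1}$ are fixed by some reflection. This proves the second assertion.

For the first assertion, rotate $u_1$ to the pole. The projections $v_i\in\mathbb R^k$ of the $u_i$ on the equatorial plane have length at most $\gamma:=CKh\le1/2$. For $t\in[-1,1]^k$, let $u(t)$ be the configuration in the upper hemisphere with projections $(t_1v_{i1},\dots,t_kv_{ik})$. At a corner of the cube, $\varphi_{u(t)}$ equals $\varphi_u$ or $\varphi_{\tau u}$ according to the sign of $t_1\cdots t_k$. Therefore
$$2^{k-1}(\varphi_u-\varphi_{\tau u})=\int_{[-1,1]^k}\partial_{t_1}\cdots\partial_{t_k}\varphi_{u(t)}\,\mathrm dt .$$

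Each differentiation contributes a factor $O(\gamma)$, and at least $k$ factors of $Z^{2k}$ remain undifferentiated. So the integrand is bounded in absolute value by $C\gamma^k\,\mathbb EZ_{u(t)}^k\le C\gamma^k\varphi_{u(t)}^{1/2}$. Minkowski's inequality gives $\varphi_{u(t)}^{1/(2k)}\le\varphi_u^{1/(2k)}+C\gamma$. Hence
$$|\varphi_u-\varphi_{\tau u}|\le C\gamma^k\big(\varphi_u^{1/2}+\gamma^k\big).$$
Where $\varphi_u^{1/2}\ge\gamma^k$, divide by $\varphi_u^{1/2}+\varphi_{\tau u}^{1/2}$. Elsewhere, take square roots. In both cases $|\varphi_u^{1/2}-\varphi_{\tau u}^{1/2}|\le C\gamma^k$, and integrating the square over $y$ completes the proof. ∎

### B.2 Proofs of Theorem 3.1(ii)–(iii) and the lower bound in Theorem 3.3(i)

Take $F_x=F$ in (B.2). The homotopy $g^t$ shows that $m_\pm$ has class $\langle\pm K^k\beta\rangle$, where $\beta$ is the class of $F$. The winding numbers are thus $\pm K^k\int F^*\alpha$. Lemmas B.2 and B.3, with $s_0=k+1$, give
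$$H^2\le CK^{2k}\frac{n^{k+1}}{L^{2k+kd}}+\frac CL .\tag{B.3}$$

Choose $K=\lfloor(c_1\Delta_{n,L})^{1/k}\rfloor$ with a small constant $c_1$. If $\Delta_{n,L}$ exceeds a large constant, then $L$ is large, $1\le K\le c/h$ and $H^2\le1/16$. Every estimator then errs by at least $K^k|\int F^*\alpha|\ge c\Delta_{n,L}$, with probability at least $3/8$ under one of the priors. This proves Theorem 3.1(ii).

For Theorem 3.3(i), take $K=1$. The two classes differ because their winding numbers differ. By (B.3), they cannot be distinguished with probability $3/4$ when $n\le\min\{cL^{k(d+2)/(k+1)},L^{d-\varepsilon}\}$. Since $\varepsilon$ is arbitrary, both lower bounds follow.

For Theorem 3.1(iii), divide $\mathbb T^d$ into cubes of side $1/\lceil CL\rceil$, so that each is empty with probability at least $1/2$. On each cube, toss an independent fair coin. According to its outcome, $m$ either stays at a fixed point or moves a small constant distance along a fixed geodesic on the middle part of the cube. This can be done with Lipschitz constant $L$. The coin of an empty cube is independent of the data, so the Bayes risk is at least $c$. ∎

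### B.3 Proof of the lower bound in Theorem 3.3(ii)

Let $\beta$ have order $r$, and let $F$ be a smooth representative with base point $y_0$. Write $F\circ\Pi=b(v,w)$, where $v\in\mathbb T$ and $w\in\mathbb T^{k-1}$, so that $b(0,w)=y_0$. The map $b(rv,w)$ represents $r\beta=0$. Hence there is a Lipschitz homotopy $b_t$ with
$$b_0(v,w)=b(rv,w),\qquad b_1(v,w)=b_t(0,w)=y_0 .$$

Attach independent variables $V_B$, uniform on $[0,r]$, to the boxes, and put $\phi(x):=\sum_j\psi_j(x)V_{B_j(x)}$. For $e\in\{0,1\}$ and $w=(x_2,\dots,x_k)$, define
$$m_e(x):=\begin{cases}b\big(4x_1\phi(x),\,w\big),&0\le x_1\le1/4,\\ b\big(\phi(x),\,w\big),&1/4\le x_1\le1/2,\\ b_{4x_1-2}\big((\phi(x)-e)/r,\,w\big),&1/2\le x_1\le3/4,\\ y_0,&3/4\le x_1\le1.\end{cases}$$
The pieces agree at the junctions because $b$ is 1-periodic in $v$. The map is $L$-Lipschitz if $c_0$ is small. Deforming $\phi$ to the constant $e$ shows that $m_0$ has the trivial class and that $m_1$ has class $\langle\beta\rangle$.

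For large $L$, a cluster of at most $s$ points has diameter less than $1/4$. It therefore misses the first piece or the third piece.

- If it misses the third piece, its values do not depend on $e$.
- If it misses the first piece, its values are fixed functions of the values of $\phi-e$ modulo $r$. By (B.1), some partition has $\psi_j=1$ on the whole cluster. Subtracting $e$ from its variables $V_B$ preserves their joint law modulo $r$.

In both cases the law of $m_e$ on the cluster does not depend on $e$. Lemma B.2 with $\eta=0$ gives $H^2\le C/L$, with or without noise. Hence $n^*(\beta)>L^{d-\varepsilon}$ for all large $L$. ∎

### B.4 Proof of the lower bound in Theorem 3.4

We choose $F_x$ in (B.2) so that clusters of at most $2q+1$ points are uninformative.

Let $\chi:\mathbb R^q\to\mathbb S^q$ be a smooth $\mathrm O(q)$-equivariant map of degree one that equals the south pole $y_0$ for $\|v\|^2\ge1/9$. Let $\eta$ be a smooth $[0,1]$-valued cutoff equal to one on $[0,2/9]$ and to zero on $[1/3,\infty)$. Take an $\mathrm{SO}(q+1)$-valued field $\tilde g^t$ from Lemma B.1 on $\mathbb T^{d+1}$, with mesh $h$ in the first $d$ coordinates and mesh $1/(10q)$ in the last. Define
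$$G_x(v):=\tilde g^{\,\eta(\|v\|^2)}\big(x,\|v\|^2\big)\,\chi(v).$$

We claim that, for at most $q$ points $(x_i,v_i)$ with $\|v_i\|^2<1/3$, the law of $(G_{x_i}(v_i))_i$ is unchanged when the same reflection is applied to all $v_i$. Split the points $(x_i,\|v_i\|^2)$ into clusters, which are independent. On each cluster, either all $\|v_i\|^2\ge1/9$ or all $\|v_i\|^2\le2/9$. In the first case $\chi(v_i)=y_0$, and nothing changes. In the second case $\eta=1$, and the reflection acts on the at most $q$ vectors $\chi(v_i)\in\mathbb R^{q+1}$ as some rotation does. Lemma B.1(c) then proves the claim.

Take two independent copies $G'$ and $G''$. For $u=(u',u'')\in\mathbb S^k\subset\mathbb R^q\times\mathbb R^q$, put
$$F_x(u):=\begin{cases}G'_x(u'),&\|u'\|^2<1/3,\\ G''_x(u''),&\|u''\|^2<1/3,\\ y_0,&\text{otherwise.}\end{cases}$$
This family meets the requirements preceding (B.2). Contracting the two fields to the identity deforms it to a fixed map. Up to sign, this map represents the Whitehead square $\beta_0$ of the identity of $\mathbb S^q$, whose Hopf invariant is $\pm2$ (Hatcher (2002), Section 4.B).

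Let $K$ be the finite index of $\mathbb Z\beta$ in $\pi_k(\mathbb S^q)$. Then $m_+$ and $m_-$ have the distinct classes $\langle\pm K^k\beta_0\rangle$, and $K^k\beta_0\in\mathbb Z\beta$.

Fix at most $2q+1$ points $x_i$, and let $P_u$ be the law of $(F_{x_i}(u_i))_i$. Let $\tau'$ and $\tau''$ reflect one coordinate of $u'$ and of $u''$, respectively. One of the two disjoint regions in the definition of $F_x$ contains at most $q$ of the $u_i$. If it is the first, the claim gives $P_u=P_{\tau'u}$ and $P_{\tau''u}=P_{\tau'\tau''u}$. The other case is symmetric. In both cases
$$P_u+P_{\tau'\tau''u}=P_{\tau'u}+P_{\tau''u}.$$

Substitute $u_i=g(x_i)\Pi(Kx_i)$ and average over $g$. By Lemma B.1(c), each term on the left becomes the law of $(m_+(x_i))_i$, and each term on the right becomes the law of $(m_-(x_i))_i$. So these laws coincide.

Lemmas B.2 and B.3, with $s_0=2q+2=k+3$, now give
$$H^2\le CL^{-2k}\,n\,(n/L^d)^{k+2}+C/L .$$
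This is below $1/16$ when $L$ is large and $n\le cL^{d-(d-2k)/(k+3)}$. ∎
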